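# Weak Guarantees Suffice for the Strong Gap: Private Stochastic Saddle Point Problems in Every Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the weak and strong (primal-dual) gaps have the same optimal rate, up to a factor $O(\log^2(nd))$, for differentially private convex-concave Lipschitz stochastic saddle point problems. Here $n$ is the sample size and $d$ is the dimension. Up to the same factor, this rate equals the optimal private *empirical* gap plus the Rademacher complexity $\mathfrak R_n$ of linear functions. Both statements hold for all norms, all convex domains and all sample sizes, under pure or approximate privacy. They follow from a black-box reduction that calls a solver on $O(\log(nd))$ disjoint batches and requires no stability of it. As consequences, we obtain strong gap $\tilde O\big(\mathfrak R_n+\mathfrak R_d\frac{d}{n\epsilon}\big)$ under $(\epsilon,\delta)$-privacy in every geometry, and the nearly optimal pure privacy rate on the unit balls of arbitrary norms. The upper bounds extend to bounded monotone variational inequalities with no continuity assumption. Finally, we show that every private empirical risk minimizer generalizes without modification, whereas a private empirical saddle point solver need not.

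## 1 Introduction

A stochastic saddle point problem (SSP) asks for an approximate solution of

$$\min_{w\in\mathcal W}\max_{\theta\in\Theta}\Big\{F_{\mathcal D}(w,\theta):=\mathbb E_{x\sim\mathcal D}[f(w,\theta;x)]\Big\},$$

given a sample $S\sim\mathcal D^n$, where $f$ is convex in $w$ and concave in $\theta$. Such problems model robust and fair learning. In these applications the sample often describes individuals, which motivates solving them under differential privacy (DP).

Three criteria are used to judge an algorithm $\mathcal A$ with output $[\hat w,\hat\theta]$. Writing $F_S$ for the average loss on $S$, the *strong*, *weak* and *empirical* gaps are

$$\begin{aligned}
\mathrm{Gap}(\mathcal A)&=\mathbb E_{\mathcal A,S}\Big[\max_\theta F_{\mathcal D}(\hat w,\theta)-\min_w F_{\mathcal D}(w,\hat\theta)\Big],\\
\mathrm{Gap}_{\rm weak}(\mathcal A)&=\max_\theta\mathbb E_{\mathcal A,S}[F_{\mathcal D}(\hat w,\theta)]-\min_w\mathbb E_{\mathcal A,S}[F_{\mathcal D}(w,\hat\theta)],\\
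\mathrm{Gap}_S(\mathcal A)&=\mathbb E_{\mathcal A}\Big[\max_\theta F_S(\hat w,\theta)-\min_w F_S(w,\hat\theta)\Big].
\end{aligned}$$

Some authors place $\mathbb E_{\mathcal A}$ outside the optimization in the weak gap. That variant lies between the first two quantities, so our results cover it.

Only the strong gap certifies that the released pair is an approximate equilibrium of the population game. The weak gap allows errors from different runs to cancel. Bassily, Guzmán and Menart [BGM23] gave an algorithm with weak gap zero and constant strong gap. They also obtained the nearly optimal private strong gap $\tilde O(1/\sqrt n+\sqrt d/(n\epsilon))$ in Euclidean space, and later in $\ell_p/\ell_q$ setups with $p,q\in[1,2]$ [BGM24].

Both results need a regularizer that is strongly convex in the norm of the problem, in order to obtain stability. They also need a solver with a *relative accuracy* property, which a small empirical gap does not imply. This leaves open whether the strong gap has an inherent cost in other geometries, and whether standard weak or empirical guarantees can be converted into strong ones. We answer both questions up to logarithmic factors.

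### 1.1 Contributions

Fix the domains, their norms, and privacy parameters $\epsilon\in(0,1]$ and $\delta\in[0,1)$. Let $\mathrm{Strong}(n)$, $\mathrm{Weak}(n)$ and $\mathrm{Emp}(n)$ be the infimal worst-case values of the three gaps over $(\epsilon,\delta)$-DP algorithms on $n$ samples. Let $\mathfrak R_n$ be the Rademacher complexity of linear losses, defined in Section 2.

**Theorem 1.** *For every geometry and every $n\ge2$, with $T=\lceil\log_2(n^2d)\rceil$,*

$$\mathrm{Weak}(n)\le\mathrm{Strong}(n)\le O(T^2)\,\mathrm{Weak}(n),$$

$$\max\Big\{\frac{\mathrm{Emp}(n)}9,\frac{\mathfrak R_n}{12}\Big\}\le\mathrm{Strong}(n)\le16\,T^2\,\mathrm{Emp}(n)+24\,T^{3/2}\,\mathfrak R_n .$$

*The implied constant is universal.*

Thus, up to logarithms, solving a game privately on the population costs as much as solving it privately on the sample, plus the statistical error of linear problems. Section 5 derives the following consequences.

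- **Pure DP.** On the unit balls of any two norms, the optimal strong gap is $\tilde\Theta(\min\{1,\mathfrak R_n+d/(n\epsilon)\})$.
- **Approximate DP.** In every geometry, strong gap $\tilde O(\mathfrak R_n+d\,\mathfrak R_d/(n\epsilon))$ is achievable. Hence privacy costs only logarithmic factors once $n\ge d/\epsilon^2$. Moreover, the Euclidean rate of [BGM23] is nearly optimal on *every* pair of unit balls whose non-private rate is $\tilde O(1/\sqrt n)$.
- **Variational inequalities.** The same upper bounds hold for bounded monotone operators.

The main idea is that a quadratic regularizer inside a weak guarantee charges the solver for the variance of its output. That charge is exactly the cost of centering the next regularizer at the output. Since the regularizer is not used for stability, it can be taken in an auxiliary Euclidean norm. The $\sqrt d$ distortion of that norm affects only the number of rounds, and only logarithmically.

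### 1.2 Related Work

Optimal private weak gap rates in Euclidean space appear in [BG21, Y+22, ZTOH22]. For general stable algorithms, [OPZZ22] bounds the strong generalization error under smoothness, at the cost of a square root. Nearly optimal strong gap rates are due to [BGM23, BGM24]. The latter also treats variational inequalities, with a bound that grows with the Lipschitz constant of the operator. Smooth problems on polytopes are studied in [GGP24]. For private minimization in general geometries, [TTZ14, GLL+23] give bounds in terms of the range of a strongly convex regularizer.

Our algorithm follows a known template. Geometrically increasing regularization is used in [All18, FKT20, DDXZ21, BGM23]. The closest version is in [ZTOH22], which increases the regularization of one player at a time and derives a Euclidean weak gap bound through stability. Our contribution is the analysis, which applies to arbitrary solvers and norms, and the resulting equivalence.

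Linearizing a convex empirical loss at a deterministic point, as in Lemma 2, is an idea used in [GJN17, CLY24]. We apply it at the mean of the algorithm's output. Other borrowed tools are credited where they are used.

## 2 Preliminaries

A *geometry* consists of compact convex sets $\mathcal W\subset\mathbb R^{d_w}$ and $\Theta\subset\mathbb R^{d_\theta}$, each with an arbitrary norm. We denote both norms by $\|\cdot\|$ and their duals by $\|\cdot\|_*$. Let $d=d_w+d_\theta$, and let $B=B_w+B_\theta$ be the sum of the two diameters.

A loss is *admissible* if it is convex in $w$, concave in $\theta$, and 1-Lipschitz in each. Other Lipschitz constants can be absorbed into the norms. We identify a data point with its loss, so algorithms act on tuples of admissible losses. Worst cases range over all distributions, or all datasets, of such losses. Every gap is at most $B$. Minimizers and subgradients are chosen measurably, and $\tilde O$ hides powers of $\log(nd/\delta)$, or of $\log(nd)$ when $\delta=0$.

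**Gap functions.** Write $\Phi(w)=\max_\theta F_{\mathcal D}(w,\theta)$ and $\Phi_S(w)=\max_\theta F_S(w,\theta)$. By the minimax theorem, the strong gap equals $\mathbb E\Phi(\hat w)-\min\Phi$ plus the analogous quantity for the dual player.

**Lipschitz envelopes.** For a continuous convex function $\psi$ on a compact convex set $K$, define

$$\tilde\psi(w)=\min_{v\in K}\{\psi(v)+\|w-v\|\}. \tag{1}$$

This function is convex and 1-Lipschitz on the whole space. On $K$ it satisfies $\tilde\psi\le\psi$, with equality if $\psi$ is 1-Lipschitz. In particular, a convex 1-Lipschitz function has a subgradient of dual norm at most 1 at every point of $K$.

**Rademacher complexity.** With independent uniform signs $s_i$, let

$$\mathfrak R_n(K)=\max_{\|g_1\|_*,\dots,\|g_n\|_*\le1}\mathbb E\max_{v\in K}\frac1n\sum_{i=1}^ns_i\langle g_i,v\rangle,\qquad\mathfrak R_n=\mathfrak R_n(\mathcal W)+\mathfrak R_n(\Theta).$$

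**Fact 1.** *For $m\le n$ we have $\mathfrak R_n\le\mathfrak R_m\le2\sqrt{n/m}\,\mathfrak R_n$. Also $B\le4\sqrt n\,\mathfrak R_n$. Every algorithm on $n$ samples, private or not, has worst-case weak gap at least $\mathfrak R_n/12$.*

The proof is in Appendix A.

**Differential privacy.** An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(S)\in\mathcal E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ differing in one entry.

## 3 From Weak and Empirical Guarantees to the Strong Gap

We describe the reduction for the primal player, assuming $B_w>0$ since otherwise there is nothing to do. By John's theorem, there is a Euclidean norm $|\cdot|$ on $\mathbb R^{d_w}$ with $\|v\|\le|v|\le\sqrt d\,\|v\|$.

> **Algorithm 1: One-Sided Recursive Regularization**
>
> **Input:** a subroutine $\mathcal B$ and disjoint batches $S_1,\dots,S_T$ of size $m$, where $T=\lceil\log_2(n^2d)\rceil$.
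>
> 1. Set $\lambda_t=2^{t-1}/(ndB_w)$. Fix $y_0\in\mathcal W$ and let $\psi_1(w)=\lambda_1|w-y_0|^2$.
> 2. For $t=1,\dots,T$, compute $y_t=\mathcal B(S_t,\psi_t)$ and set $\psi_{t+1}(w)=\psi_t(w)+\lambda_t|w-y_t|^2$.
> 3. Output $y_T$.

**The subroutine.** The subroutine receives a batch and a continuous convex function $\psi$ on a compact convex set $K\subseteq\mathcal W$. It returns a point of $K$. Algorithm 1 uses only $K=\mathcal W$.

**Definition 1 ($\alpha$-mean accuracy).** $\mathcal B$ is $\alpha$-mean accurate for $\mathcal D$ if, for every such $\psi$, its output $y$ on $S\sim\mathcal D^m$ satisfies

$$\Phi(\mathbb Ey)+\mathbb E\psi(y)\le\min_K(\Phi+\psi)+\alpha .$$

The unknown function $\Phi$ is evaluated only at the mean output, a point that is never computed. The public function $\psi$ is evaluated at the actual output.

**Guarantees of the reduction.**

**Theorem 2.** *If $\mathcal B$ is $\alpha$-mean accurate for $\mathcal D$, then Algorithm 1 satisfies*

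$$\mathbb E\Phi(y_T)-\min_{\mathcal W}\Phi\le T\alpha+\frac{2B_w}n .$$

*Proof.* Let $\mathbb E_t$ denote expectation conditional on the rounds before $t$. Put

$$V_t=\min_{\mathcal W}(\Phi+\psi_t),\qquad\mu_t=\mathbb E_ty_t,\qquad v_t=\mathbb E_t|y_t-\mu_t|^2 .$$

By induction, $\psi_t$ equals $\lambda_t|\cdot|^2$ plus an affine function. Therefore

$$\mathbb E_t\psi_t(y_t)=\psi_t(\mu_t)+\lambda_tv_t=\mathbb E_t\psi_{t+1}(\mu_t). \tag{2}$$

The batch $S_t$ is independent of $\psi_t$, so mean accuracy and the first equality give

$$\Phi(\mu_t)+\psi_t(\mu_t)+\lambda_tv_t\le V_t+\alpha. \tag{3}$$

Since $\mu_t\in\mathcal W$, we have $V_{t+1}\le\Phi(\mu_t)+\psi_{t+1}(\mu_t)$. The second equality in (2), together with (3), now yields $\mathbb E_tV_{t+1}\le V_t+\alpha$. Hence $\mathbb EV_T\le V_1+(T-1)\alpha$.

The function $\Phi$ is 1-Lipschitz for $\|\cdot\|$, and so also for $|\cdot|$. Using (3) and $\psi_T\ge0$,

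$$\mathbb E_T\Phi(y_T)\le\Phi(\mu_T)+\sqrt{v_T}\le\Phi(\mu_T)+\lambda_Tv_T+\frac1{4\lambda_T}\le V_T+\alpha+\frac1{4\lambda_T}.$$

Finally, $V_1\le\min\Phi+\lambda_1dB_w^2=\min\Phi+B_w/n$, and $1/(4\lambda_T)=ndB_w/2^{T+1}\le B_w/n$. ∎

**Building the subroutine.** Let $\mathcal A$ be any algorithm on $m$ samples. Given $\psi$, the subroutine $\mathcal B_{\mathcal A}$ runs $\mathcal A$ on the admissible losses

$$\tfrac12\big(f(w,\theta;x_i)+\tilde\psi(w)\big),\qquad i=1,\dots,m,$$

and obtains $[\hat w,\hat\theta]$. It returns a point $y\in K$ attaining the minimum in (1) at $\hat w$. The losses are transformed one at a time, so $\mathcal B_{\mathcal A}$ inherits the privacy of $\mathcal A$. For $F\in\{F_S,F_{\mathcal D}\}$ and every $\theta$, Lipschitzness gives

$$F(y,\theta)+\psi(y)\le F(\hat w,\theta)+\tilde\psi(\hat w). \tag{4}$$

**Lemma 1.** *If $\mathcal A$ has worst-case weak gap at most $\omega$, then $\mathcal B_{\mathcal A}$ is $2\omega$-mean accurate for every $\mathcal D$.*

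*Proof.* Jensen's inequality and (4), followed by the weak gap guarantee, give

$$\begin{aligned}
\Phi(\mathbb Ey)+\mathbb E\psi(y)&\le\max_\theta\mathbb E\big[F_{\mathcal D}(\hat w,\theta)+\tilde\psi(\hat w)\big]\\
&\le\min_{w\in\mathcal W}\big\{\mathbb EF_{\mathcal D}(w,\hat\theta)+\tilde\psi(w)\big\}+2\omega\le\min_K(\Phi+\psi)+2\omega. \qquad∎
\end{aligned}$$

An empirical solver may overfit. The next lemma shows that the mean of its output cannot overfit by more than linear functions do.

**Lemma 2.** *Let each $\varphi(\cdot;x)$ be convex and 1-Lipschitz on a compact convex set $C$, with population and empirical averages $\varphi_{\mathcal D}$ and $\varphi_S$. For any random point $y\in C$, depending arbitrarily on $S\sim\mathcal D^m$,*

$$\varphi_{\mathcal D}(\mathbb Ey)\le\mathbb E\varphi_S(y)+2\mathfrak R_m(C).$$

*Proof.* The point $\mu=\mathbb Ey$ is deterministic. Let $g(x)$ be a subgradient of $\varphi(\cdot;x)$ at $\mu$ with $\|g(x)\|_*\le1$, and let $g_S,g_{\mathcal D}$ be its empirical and population means. By convexity,

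$$\mathbb E\varphi_S(y)\ge\varphi_{\mathcal D}(\mu)+\mathbb E\langle g_S,y-\mu\rangle=\varphi_{\mathcal D}(\mu)-\mathbb E\langle g_{\mathcal D}-g_S,y\rangle .$$

The last expectation is at most $\mathbb E\max_{v\in C}\langle g_{\mathcal D}-g_S,v\rangle$. By symmetrization, this is at most $2\mathfrak R_m(C)$. ∎

**Lemma 3.** *If $\mathcal A$ has empirical gap at most $\eta$ on every dataset, then $\mathcal B_{\mathcal A}$ is $(2\eta+2\mathfrak R_m)$-mean accurate for every $\mathcal D$.*

*Proof.* Let $w^*$ minimize $\Phi+\psi$ on $K$. The empirical gap guarantee, (4), and $\tilde\psi(w^*)\le\psi(w^*)$ give

$$\mathbb E[\Phi_S(y)+\psi(y)]\le\mathbb E\Phi_S(w^*)+\psi(w^*)+2\eta .$$

Let $\bar\theta$ maximize $F_{\mathcal D}(\mathbb Ey,\cdot)$. This point is deterministic, so Lemma 2 applies to $f(\cdot,\bar\theta;x)$ and gives

$$\Phi(\mathbb Ey)\le\mathbb EF_S(y,\bar\theta)+2\mathfrak R_m(\mathcal W)\le\mathbb E\Phi_S(y)+2\mathfrak R_m(\mathcal W).$$

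Let $\theta_S$ maximize $F_S(w^*,\cdot)$. Lemma 2 applied to $-f(w^*,\cdot;x)$ gives

$$\mathbb E\Phi_S(w^*)\le F_{\mathcal D}(w^*,\mathbb E\theta_S)+2\mathfrak R_m(\Theta)\le\Phi(w^*)+2\mathfrak R_m(\Theta).$$

Adding the three inequalities proves the claim. ∎

**Corollary 1.** *Let $m=\lfloor n/(2T)\rfloor\ge1$, and let $\mathcal A$ be an $(\epsilon,\delta)$-DP algorithm on $m$ samples, with worst-case weak gap $\omega$ and worst-case empirical gap $\eta$. There is an $(\epsilon,\delta)$-DP algorithm on $n$ samples that calls $\mathcal A$ on at most $2T$ disjoint batches and has strong gap at most*

$$4T\min\{\omega,\ \eta+\mathfrak R_m\}+\frac{2B}n .$$

*Proof.* Run Algorithm 1 with $\mathcal B_{\mathcal A}$ on $T$ batches to obtain the primal output. On the other $T$ batches, run the same procedure for the dual player, subtracting the regularizer from the losses. Apply Theorem 2 with Lemma 1 or Lemma 3 to each player, and add the bounds. Each data point enters at most one call, so privacy follows from adaptive parallel composition. ∎

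The same argument preserves concentrated DP, Rényi DP and sequentially interactive local DP.

## 4 Equivalence of the Optimal Rates

To prove Theorem 1, it remains to compare different sample sizes and to reverse the empirical reduction.

**Lemma 4.** *For $m\le n$,*

$$\mathrm{Emp}(m)\le\frac nm\,\mathrm{Emp}(n),\qquad\mathrm{Weak}(m)\le\frac{2n}m\,\mathrm{Weak}(n)+\frac{4B}m .$$

*Proof.* For the first bound, append $n-m$ zero losses. This multiplies the empirical objective by $m/n$.

For the second, mark each of $n$ positions independently with probability $p=m/(2n)$. Place the $m$ samples in the marked positions, in order, until the samples or the marked positions run out. Put the zero loss everywhere else, and run an $n$-sample algorithm. For each choice of marks this preserves privacy.

The constructed dataset can be coupled with $n$ independent draws from the mixture that gives weight $p$ to $\mathcal D$ and weight $1-p$ to the zero loss. The two agree unless more than $m$ positions are marked, which has probability at most $2/m$ by Chebyshev's inequality. The mixture has objective $pF_{\mathcal D}$, and $|F_{\mathcal D}(\hat w,\theta)-F_{\mathcal D}(w,\hat\theta)|\le B$ always. Hence a weak gap of $\omega$ on the mixture gives a weak gap of at most $\omega/p+4B/m$ on $\mathcal D$. ∎

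*Proof of Theorem 1.*

*Upper bounds.* If $n<2T$, Fact 1 gives

$$\mathrm{Strong}(n)\le B\le4\sqrt{2T}\,\mathfrak R_n\le48\sqrt{2T}\,\mathrm{Weak}(n),$$

which implies both bounds. Otherwise $m=\lfloor n/(2T)\rfloor$ satisfies $n/m\le4T$. Corollary 1 and Lemma 4 give

$$\mathrm{Strong}(n)\le32\,T^2\,\mathrm{Weak}(n)+66\,T^2B/n ,$$

and $B/n\le4\mathfrak R_n\le48\,\mathrm{Weak}(n)$ by Fact 1. Using $\mathfrak R_m\le4\sqrt T\,\mathfrak R_n$, they also give

$$\mathrm{Strong}(n)\le16\,T^2\,\mathrm{Emp}(n)+16\,T^{3/2}\mathfrak R_n+8\mathfrak R_n .$$

*Lower bounds.* The weak gap of an algorithm is at most its strong gap, so $\mathfrak R_n/12\le\mathrm{Weak}(n)\le\mathrm{Strong}(n)$.

For the empirical term we resample, as in [BFTT19]. Given a dataset of size $9n$, draw $n$ entries with replacement and run an $n$-sample algorithm. Its strong gap guarantee for the uniform distribution on the dataset is an empirical gap guarantee.

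For $\epsilon\le1$, [BNSV15, Lemma 4.14] states that sampling $n$ of $N\ge2n$ entries in this way turns $(\epsilon,\delta)$-DP into $\big(6\epsilon n/N,\ e^{6\epsilon n/N}\,4\delta n/N\big)$-DP. At $N=9n$ these parameters are at most $(\epsilon,\delta)$. By Lemma 4,

$$\mathrm{Emp}(n)\le9\,\mathrm{Emp}(9n)\le9\,\mathrm{Strong}(n). \qquad∎$$

## 5 Optimal Strong Gap Rates for DP-SSP in General Norms

By Theorem 1, we only need private solvers for the empirical problem.

### 5.1 Pure differential privacy

**Theorem 3.** *Let $\delta=0$. In every geometry,*

$$\mathrm{Strong}(n)=O\Big(T^{3/2}\mathfrak R_n+T^2\frac{Bd}{n\epsilon}\Big).$$

*If both domains are unit balls, then $\mathrm{Strong}(n)=\Omega(\mathfrak R_n+\min\{1,d/(n\epsilon)\})$.*

*Proof.* On $\mathcal Z=\mathcal W\times\Theta$, let

$$V(w,\theta)=\max_{\theta'}F_S(w,\theta')-\min_{w'}F_S(w',\theta).$$

This function is convex, has minimum zero, and has sensitivity at most $2B/n$. Sampling from the density proportional to $e^{-\beta V}$, with $\beta=n\epsilon/(4B)$, is therefore $\epsilon$-DP [MT07].

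We recall the standard utility argument. Translate a minimizer of $V$ to the origin, and let $k=\dim\mathcal Z$. By convexity,

$$\beta^k\int_{\mathcal Z}e^{-\beta V(z)}\,dz=\int_{\beta\mathcal Z}e^{-\beta V(z/\beta)}\,dz$$

is nondecreasing in $\beta$. Differentiating its logarithm gives $\mathbb EV\le k/\beta$. Thus $\mathrm{Emp}(n)\le4Bd/(n\epsilon)$, and Theorem 1 gives the upper bound. The lower bound follows from Fact 1 and Appendix B.2. ∎

### 5.2 Approximate differential privacy

Appendix B.1 gives a noisy follow-the-perturbed-leader method with the following guarantee.

**Lemma 5.** *For $0<\delta\le1/e$, in every geometry,*

$$\mathrm{Emp}(n)\le54\sqrt{\ln(4d)\ln(1/\delta)}\ \frac{d\,\mathfrak R_d}{n\epsilon}.$$

**Theorem 4.** *For $0<\delta\le1/e$, in every geometry,*

$$\mathrm{Strong}(n)=\tilde O\Big(\mathfrak R_n+\frac{d\,\mathfrak R_d}{n\epsilon}\Big).$$

*If both domains are unit balls, $n\epsilon\ge1$ and $\delta\le1/n$, then*

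$$\mathrm{Strong}(n)=\Omega\Big(\mathfrak R_n+\frac{\min\{1,\sqrt d/(n\epsilon)\}}{\log^2(2d)}\Big).$$

The upper bound combines Lemma 5 with Theorem 1. The lower bound follows from Fact 1 and Appendix B.3. These results determine the rate in two broad cases.

First, suppose $n\ge d/\epsilon^2$. Fact 1 gives $d\,\mathfrak R_d/(n\epsilon)\le2\mathfrak R_n$. The private rate is then $\tilde\Theta(\mathfrak R_n)$ in every geometry, matching the non-private lower bound.

Second, suppose that the conditions of the lower bound hold and that the non-private rate is $\tilde O(1/\sqrt n)$ for all $n$. Fact 1 forces $\mathfrak R_d=\tilde O(1/\sqrt d)$, so the private rate is

$$\tilde\Theta\Big(\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}\Big\}\Big).$$

### 5.3 Variational inequalities

Let $\mathcal Z$ be compact and convex. Let each operator $g(\cdot;x)$ on $\mathcal Z$ be monotone with $\|g(z;x)\|_*\le1$, and write $G_{\mathcal D}=\mathbb E_xg(\cdot;x)$. The strong VI gap of an output $\hat z$ is $\mathbb E\sup_{u\in\mathcal Z}\langle G_{\mathcal D}(u),\hat z-u\rangle$.

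**Corollary 2.** *The upper bounds of Theorems 3 and 4 for the geometry $\mathcal W=\Theta=\mathcal Z$ also hold for the strong VI gap.*

*Proof.* We use a Lipschitz variant of Krauss's representation of monotone operators by saddle functions [Kra85]. Define

$$f(z,u;x)=\sup_\nu\Big\{\int\langle g(v;x),z-v\rangle\,d\nu(v)-\|\bar\nu-u\|\Big\},$$

where $\nu$ ranges over finitely supported probability measures on $\mathcal Z$ and $\bar\nu$ is the mean of $\nu$. The expression in braces is affine in $z$, jointly concave in $(\nu,u)$, and 1-Lipschitz in each of $z$ and $u$. Hence $f$ is admissible.

Taking $\nu$ to be the point mass at $u$ gives $f(z,u;x)\ge\langle g(u;x),z-u\rangle$. Monotonicity gives

$$f(u,u;x)\le\sup_\nu\{\langle g(u;x),u-\bar\nu\rangle-\|\bar\nu-u\|\}\le0 .$$

So $\min_zF_{\mathcal D}(z,\hat u)\le0$ for every $\hat u$. It follows that the VI gap of $\hat z$ is at most the saddle point gap of $[\hat z,\hat u]$. ∎

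## 6 On the Limitations of Running a Solver Once

We now ask whether a private empirical solver needs to be modified at all. For minimization it does not. The proof combines the Bregman decomposition of [CLY24] with the definition of privacy.

**Proposition 1.** *Let $\Theta$ be a singleton. Every $(\epsilon,\delta)$-DP algorithm with expected excess empirical risk $\eta$ has expected excess population risk at most $e^\epsilon(\eta+2\mathfrak R_n)+3B\delta$.*

*Proof.* Let $w^*$ minimize $F_{\mathcal D}$, and extend the losses by (1). Subdifferentiation commutes with expectation for finite convex functions. We may therefore choose subgradients $g(x)$ at $w^*$, of dual norm at most 1, whose mean satisfies $\langle g_{\mathcal D},w-w^*\rangle\ge0$ on $\mathcal W$. Then

$$r(w;x)=f(w;x)-f(w^*;x)-\langle g(x)-g_{\mathcal D},w-w^*\rangle\in[0,3B].$$

Its population average $r_{\mathcal D}$ is the excess risk. Symmetrization gives $\mathbb Er_S(\hat w)\le\eta+2\mathfrak R_n$. Replacing $x_i$ by an independent copy and applying privacy to the nonnegative function $r(\cdot;x_i)$ gives $\mathbb Er_{\mathcal D}(\hat w)\le e^\epsilon\,\mathbb Er(\hat w;x_i)+3B\delta$. Average over $i$. ∎

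With two players the analogous statement fails, even when the weak gap is also small.

**Proposition 2.** *For every $n$ and $\epsilon\in(0,1]$, there are an SSP on Euclidean unit balls and an $\epsilon$-DP algorithm whose weak gap and expected empirical gap are at most $e^{-n\epsilon^2/160}$, and whose strong gap is at least $\epsilon/32$.*

*Proof.* Let $x$ be uniform on $\{0,1\}^N$, and let

$$f(w,\theta;x)=\tfrac12\big(\langle w,\theta\rangle-\max_jx_j|\theta_j|\big).$$

Write $\bar x$ for the sample mean. Select $J=j$ with probability proportional to $e^{\epsilon n\bar x_j/2}$, which is $\epsilon$-DP. Output $[qe_J,0]$, where $q=\frac12+\frac\epsilon{16}$.

The response $\theta=e_J$ shows that the strong gap is at least $\epsilon/32$. Since $J$ is uniform, the weak gap is at most $\frac12\|\mathbb E[qe_J]\|_2\le N^{-1/2}$.

The empirical gap is zero when $\bar x_J\ge q$, and at most $1/2$ otherwise. As $N\to\infty$, the law of large numbers shows that the law of $n\bar x_J$ tends to $\mathrm{Bin}(n,p)$, where $p=e^{\epsilon/2}/(1+e^{\epsilon/2})\ge\frac12+0.12\epsilon$. By Hoeffding's inequality, the limiting probability that $\bar x_J<q$ is at most $e^{-n\epsilon^2/160}$. Taking $N$ large completes the proof. ∎

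Thus the criteria can be far apart for one algorithm, although their optimal rates agree. We do not know whether the logarithmic factors in Theorem 1 are necessary. Theorem 1 also does not evaluate $\mathrm{Emp}(n)$, and we do not claim that Theorem 4 is tight outside the two cases identified above.

## Appendix A: Supporting Proofs from Preliminaries

*Proof of Fact 1.* An average of $m+1$ vectors is the average of its leave-one-out averages. By convexity of the maximum, $\mathfrak R_{m+1}\le\mathfrak R_m$.

Take vectors attaining $\mathfrak R_m(K)$ and repeat each $k$ times. A sum of $k$ signs is distributed as its magnitude times an independent sign. By Jensen's inequality in the magnitudes, the repeated list has Rademacher average at least

$$\frac{\mathbb E|s_1+\dots+s_k|}{k}\,\mathfrak R_m(K). \tag{5}$$

By Khintchine's inequality, this is at least $\mathfrak R_m(K)/\sqrt{2k}$. Taking $k=\lceil n/m\rceil$ gives $\mathfrak R_m\le2\sqrt{n/m}\,\mathfrak R_n$. The bound on $B$ follows because $\mathfrak R_1=B/2$.

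For the last claim, repeat three times each of $n$ vectors attaining $\mathfrak R_n(\mathcal W)$, obtaining $g_1,\dots,g_{3n}$. Draw signs $s_j$, and let $\mathcal D_s$ be uniform on the losses $-s_j\langle g_j,w\rangle$. These do not depend on $\theta$, so the weak gap is the expected excess risk. By (5) with $k=3$, the minimum risk averages to at most $-\mathfrak R_n(\mathcal W)/2$.

Conditional on the sampled indices, the output depends on at most $n$ of the signs, and the remaining terms have mean zero. The expected risk of the output is therefore at least $-\mathfrak R_n(\mathcal W)/3$. Some $\mathcal D_s$ thus has weak gap at least $\mathfrak R_n(\mathcal W)/6$. The same argument applies to $\Theta$, and the larger of the two bounds is at least $\mathfrak R_n/12$. ∎

## Appendix B: Missing Results from Section 5

Throughout, $\gamma$ and $\xi_i$ denote independent standard Gaussian vectors.

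### B.1 Proof of Lemma 5

We combine Gaussian noise fitted to an enclosing ellipsoid, as in [NT23], with Gaussian smoothing of the support function, as in [ALST14]. The ellipsoid comes from the classical exchange argument for optimal designs [Fed72].

**Choice of coordinates.** Choose $g_1,\dots,g_{2d}$ in the dual unit ball of $\mathbb R^{d_w}$ to maximize $\det\sum_jg_jg_j^\top$. Change coordinates, preserving the pairing between points and gradients, so that $\sum_jg_jg_j^\top=I$. Let $|\cdot|$ be the Euclidean norm in these coordinates. Taking traces shows that $|g_j|^2\le1/2$ for some $j$.

Replacing this $g_j$ by any $g$ with $\|g\|_*\le1$ multiplies the determinant by

$$(1-|g_j|^2)(1+|g|^2)+\langle g,g_j\rangle^2 .$$

This factor is at most 1, so $|g|\le1$.

A standard Gaussian vector has the law of $\sum_j\zeta_jg_j$ with independent standard normal $\zeta_j$. Conditioning on the magnitudes $|\zeta_j|$ gives

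$$\mathbb E\max_{w\in\mathcal W}\langle\gamma,w\rangle\le\mathbb E\max_j|\zeta_j|\cdot2d\,\mathfrak R_{2d}(\mathcal W)\le3d\sqrt{\ln(4d)}\,\mathfrak R_d(\mathcal W).$$

Do the same for $\Theta$. Let $\mathcal Z=\mathcal W\times\Theta$ and $h(y)=\max_{z\in\mathcal Z}\langle y,z\rangle$. Then

$$\Gamma:=\mathbb Eh(\gamma)\le3d\sqrt{\ln(4d)}\,\mathfrak R_d .$$

The saddle operator $[\nabla_wf,-\nabla_\theta f]$ of each loss, formed from subgradients of dual norm at most 1, has Euclidean norm at most $\sqrt2$. Let $G_S$ be its average over $S$.

**The algorithm.** Set $\sigma=6\sqrt{\ln(1/\delta)}/(n\epsilon)$ and $N=\lceil2/\sigma^2\rceil$. Define

$$\Psi_t(y)=\mathbb Eh\big(y+\sigma\sqrt{2-t/N}\,\gamma\big).$$

Starting from $Y_0=0$, compute for $t=1,\dots,N$

$$z_t=\nabla\Psi_{t-1}(Y_{t-1}),\qquad Y_t=Y_{t-1}-\frac{G_S(z_t)}N+\frac{\sigma\xi_t}{\sqrt N},$$

and output the average of the $z_t$. Each $z_t$ lies in $\mathcal Z$, because $\nabla h\in\mathcal Z$ almost everywhere.

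**Privacy guarantee.** By [BS16], a Gaussian mechanism with sensitivity $\Delta$ and variance $s^2$ is $\Delta^2/(2s^2)$-zCDP. These parameters add under adaptive composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. Here $\Delta=2\sqrt2/(nN)$ and $s^2=\sigma^2/N$. The total is $\rho=4/(n\sigma)^2=\epsilon^2/(9\ln(1/\delta))$, which gives $(\epsilon,\delta)$-DP.

**Utility guarantee.** Put $s=\sigma\sqrt{2-t/N}\ge\sigma$. Gaussian integration by parts gives $\nabla^2\Psi_t(y)=s^{-1}\mathbb E[\nabla h(y+s\gamma)\gamma^\top]$. This matrix is positive semidefinite, and its trace is at most $\Gamma/\sigma$ because $\nabla h\in\mathcal Z$. Hence $\Psi_t$ is $(\Gamma/\sigma)$-smooth. Averaging over $\xi_t$,

$$\mathbb E_{\xi_t}\Psi_t(Y_t)=\Psi_{t-1}\Big(Y_{t-1}-\frac{G_S(z_t)}N\Big)\le\Psi_{t-1}(Y_{t-1})-\frac{\langle G_S(z_t),z_t\rangle}N+\frac\Gamma{\sigma N^2}.$$

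Sum over $t$, and use $\Psi_0(0)=\sqrt2\sigma\Gamma$ and $h\le\Psi_N$. This gives

$$\mathbb E\Big[h(Y_N)+\frac1N\sum_t\langle G_S(z_t),z_t\rangle\Big]\le\Big(\sqrt2+\frac12\Big)\sigma\Gamma .$$

Let $\bar G=\frac1N\sum_tG_S(z_t)$. Since $-\bar G=Y_N-\sigma N^{-1/2}\sum_t\xi_t$, sublinearity gives $\mathbb Eh(-\bar G)\le\mathbb Eh(Y_N)+\sigma\Gamma$. By convexity-concavity, the empirical gap of the output is at most

$$\mathbb E\max_{u\in\mathcal Z}\frac1N\sum_t\langle G_S(z_t),z_t-u\rangle\le3\sigma\Gamma .$$

Substituting the bounds on $\sigma$ and $\Gamma$ proves the lemma. ∎

### B.2 Lower bound for pure privacy

In both lower bounds we may assume $d_w\ge d/2$, by symmetry. We use losses that do not depend on $\theta$, so the weak and strong gaps both equal the expected excess risk.

The pure case is a packing argument in the style of [HT10]. Put $k=d_w$. By volume comparison, the unit ball contains $8^k$ points $w_j$ at mutual distance at least $1/8$. Let $\mathcal D_j$ give the loss $\|w-w_j\|$ with probability $p=\min\{1,k/(8n\epsilon)\}$, and the zero loss otherwise.

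Suppose the excess risk is at most $p/32$ for every $j$. Then $\|\hat w-w_j\|<1/16$ with probability at least $1/2$ under $\mathcal D_j$. With probability at least $3/4$, at most $4np$ sampled losses are nonzero. By group privacy, the event $\|\hat w-w_j\|<1/16$ therefore has probability at least $\frac14e^{-4np\epsilon}\ge\frac14e^{-k/2}$ on the all-zero dataset. These $8^k$ events are disjoint, yet $8^ke^{-k/2}/4>1$, a contradiction. ∎

### B.3 Lower bound for approximate privacy

We adapt the Gaussian tracing argument of [DSS+15, KLSU19] to an arbitrary norm. We use the theorem of Figiel, Tomczak-Jaegermann and Pisier [Pis89, Theorems 2.5 and 3.11]: every $k$-dimensional normed space has an inner product for which

$$\big(\mathbb E\|\gamma\|^2\ \mathbb E\|\gamma\|_*^2\big)^{1/2}\le\kappa k,\qquad\kappa=O(\log(2k)).$$

Apply this to a subspace $E\subseteq\mathbb R^{d_w}$ of dimension $k=\min\{d_w,\lfloor(n\epsilon)^2\rfloor\}$. All vectors, dual norms and Euclidean norms below are taken in $E$. Scale the inner product so that $\mathbb E\|\gamma\|^2=1$. Then $\mathbb E\|\gamma\|_*^2\le\kappa^2k^2$.

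**The instance.** Let

$$K=\{w\in E:\|w\|\le1,\ |w|\le\sqrt k\},\qquad p=\frac{\sqrt k}{200\,n\epsilon}\le1,\qquad R=400\kappa^2k .$$

Draw $\gamma$, and let the data be $x_i=p\gamma+\xi_i$. Put $v(x)=x/\max\{1,\|x\|_*/R\}$. The loss is $-\langle v(x),w\rangle/R$ on $K$, extended to $\mathcal W$ by (1).

Let $u=\gamma/8$ if this point lies in $K$, and $u=0$ otherwise. By Markov's inequality the second case has probability at most $1/32$. Since $\mathbb E|\gamma|^4\le3k^2$, Cauchy–Schwarz gives

$$\mathbb E\langle\gamma,u\rangle\ge\frac k8\Big(1-\sqrt{3/32}\Big)\ge\frac k{12}. \tag{6}$$

Suppose an $(\epsilon,\delta)$-DP algorithm has worst-case weak gap $\omega$. Lemma 1, with $\psi=0$ on $K$, gives an $(\epsilon,\delta)$-DP output $M=M(S)\in K$ such that

$$\mathbb E\langle\mu(\gamma),u-M\rangle\le2R\omega,\qquad\text{where }\mu(\gamma)=\mathbb E_\xi v(p\gamma+\xi). \tag{7}$$

**Truncation error.** Radial retraction is 2-Lipschitz in every norm. Thus $r(x)=x-v(x)$ is odd, 3-Lipschitz in $\|\cdot\|_*$, and zero when $\|x\|_*\le R$. We have $p\gamma-\mu(\gamma)=\mathbb E_\xi[r(p\gamma+\xi)-r(\xi)]$, and the integrand vanishes unless $\|\gamma\|_*+\|\xi\|_*>R$. Therefore

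$$\mathbb E\|\mu(\gamma)-p\gamma\|_*\le\frac{3p}R\,\mathbb E\big[\|\gamma\|_*(\|\gamma\|_*+\|\xi\|_*)\big]\le\frac{6p\kappa^2k^2}R=0.015\,pk. \tag{8}$$

**Privacy limits correlation.** The Gaussian vector $\gamma-p\sum_i\xi_i$ is uncorrelated with every $x_j$, so it is independent of the data. Hence $\mathbb E\langle\gamma,M\rangle=p\sum_i\mathbb E\langle\xi_i,M\rangle$.

Let $M'$ be the output after $\xi_i$ is replaced by an independent copy. Condition on both datasets and on $\xi_i$, and apply privacy to the positive and negative parts of $\langle\xi_i,\cdot\rangle$. Both are bounded by $\sqrt k\,|\xi_i|$ on $K$, so

$$\mathbb E\langle\xi_i,M\rangle\le\mathbb E\langle\xi_i,M'\rangle+(e^\epsilon-1)\,\mathbb E|\langle\xi_i,M'\rangle|+2\delta\sqrt k\,\mathbb E|\xi_i|\le2\epsilon\sqrt k+2\delta k .$$

The second inequality uses that $M'$ is independent of $\xi_i$. Since $\delta\le1/n$ and $\sqrt k\le n\epsilon$, the right side is at most $4\epsilon\sqrt k$. Thus $\mathbb E\langle\gamma,M\rangle\le k/50$.

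Combining this with (6), (7), (8) and $\|u-M\|\le2$ gives

$$2R\omega\ge pk\Big(\frac1{12}-\frac1{50}-0.03\Big)=\frac{pk}{30}.$$

Hence $\omega=\Omega(p/\kappa^2)=\Omega\big(\min\{1,\sqrt d/(n\epsilon)\}/\log^2(2d)\big)$. ∎

## References

- [All18] Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS 2018.
- [ALST14] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT 2014.
- [BFTT19] R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS 2019.
- [BG21] D. Boob, C. Guzmán. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. arXiv:2104.02988.
- [BGM23] R. Bassily, C. Guzmán, M. Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. arXiv:2302.12909.
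- [BGM24] R. Bassily, C. Guzmán, M. Menart. Private algorithms for stochastic saddle points and variational inequalities: beyond Euclidean geometry. arXiv:2411.05198.
- [BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CLY24] D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS 2024.
- [DDXZ21] D. Davis, D. Drusvyatskiy, L. Xiao, J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR 2021.
- [DSS+15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [Fed72] V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
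- [GGP24] T. González, C. Guzmán, C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912.
- [GJN17] V. Guigues, A. Juditsky, A. Nemirovski. Non-asymptotic confidence bounds for the optimal value of a stochastic program. Optimization Methods and Software, 2017.
- [GLL+23] S. Gopi, Y. T. Lee, D. Liu, R. Shen, K. Tian. Private convex optimization in general norms. arXiv:2207.08347.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [Kra85] E. Krauss. A representation of maximal monotone operators by saddle functions. Rev. Roumaine Math. Pures Appl., 1985.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NT23] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
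- [OPZZ22] A. Ozdaglar, S. Pattathil, J. Zhang, K. Zhang. What is a good metric to study generalization of minimax learners? arXiv:2206.04502.
- [Pis89] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.
- [TTZ14] K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417.
- [Y+22] Z. Yang et al. Differentially private SGDA for minimax problems. arXiv:2201.09046.
- [ZTOH22] L. Zhang, K. K. Thekumparampil, S. Oh, N. He. Bring your own algorithm for optimal differentially private stochastic minimax optimization. arXiv:2206.00363.
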